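\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\prob}{\mathbb{P}}
\newcommand{\IAM}{\mathrm{IAM}}

\title{Learning Independent Approval Models:\\ A Short Proof via Prefix Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Faliszewski et al.\ showed that a maximum-likelihood independent
  approval model with $t$ parameters is obtained by sorting the
  candidates by approval score and cutting the list into $t$
  intervals, and hence can be found in polynomial time. We give a
  short proof. The likelihood depends only on the scores, so we may
  assume that every vote is a prefix of the sorted list. Then sorting
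  the approval probabilities makes every single vote at least as
  likely. The only outside fact that we use is the inequality of
  arithmetic and geometric means.
\end{abstract}

\section{Introduction}

This note gives a simpler proof of the main theoretical result of
Faliszewski, Janeczko, Kaczmarczyk, Kurdziel, Pierczy\'nski, and
Szufa~\cite{fal}, which says how to fit an independent approval model
(IAM) to an approval election.

In a $t$-parameter IAM, the candidates form $t$ groups, each group has
one approval probability, and all approval decisions are independent.
Given an election, we seek the groups and probabilities under which it
is most likely. The result has two parts. First, some optimal model
groups together candidates that are consecutive in the order of
approval scores, and gives each group its observed approval
frequency~\cite[Theorem~4.8]{fal}. Second, an optimal model can be
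computed in polynomial time, with $t$ part of the
input~\cite[Theorem~4.9]{fal}.

We prove both parts from scratch, for all elections and all $t$. The
work lies in showing that the groups can be taken to be consecutive,
and this is the step that we simplify. The earlier arguments, reviewed
below, move candidates between groups and calculate the effect on the
objective. We instead replace the election by one with the same
likelihood function, in which every vote is a prefix of the candidate
list. The step then reduces to the following observation: A product of
$k$ numbers from a list of nonnegative numbers is largest if we pick
the $k$ largest ones.

\paragraph{Related Work}
The proof in~\cite{fal} starts with two groups. It substitutes the
observed frequencies into the likelihood, differentiates the logarithm
of the result, and deduces that a suitable exchange of two candidates
does no harm. Repeated exchanges settle the case $t=2$, and a further
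exchange argument extends it to all $t$.

The result can also be derived from older work. Consecutive optimal
partitions go back to Fisher~\cite{fis}, and general sufficient
conditions are due to Chakravarty, Orlin, and Rothblum~\cite{cha}.
Kurkoski and Yagi~\cite{kur} treat the entropy objective, of which ours
is a special case, using a theorem of Burshtein et al.~\cite{bur} on
concave impurity functions. The simplest earlier route that we know is
the nearest-center argument for one-dimensional Bregman clustering; see
Nielsen and Nock~\cite{nie} and Gr{\o}nlund et
al.~\cite[Section~4.1]{gro}. One writes the negative log-likelihood, up
to a constant, as a sum of Kullback--Leibler divergences, sends each
candidate to its closest center, and shows that the difference of the
divergences from two centers is affine in the score, so that the cells
are intervals. Ties, emptied groups, and centers at $0$ or $1$ (where
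the divergence can be infinite) then need some attention. Our proof
needs neither the translation to divergences nor the lemma about two
centers, and it has no special cases. In return, it is less general
than the clustering results, as it uses the fact that all candidates
are judged by the same number of voters.

Our ingredients are classical. Passing to prefix votes is a
multiplicative form of the layer-cake proof of the Hardy--Littlewood
rearrangement inequality (see \cite[Chapter~X]{hlp} and
\cite[Chapter~3]{lie}), and the resulting $0/1$ matrix is the Ferrers
matrix familiar from the Gale--Ryser theorem~\cite{rys}. Likelihoods
that grow when parameters and data are ordered alike were studied by
Hollander, Proschan, and Sethuraman~\cite{hol}. The proof of
Proposition~\ref{pro:ic} is folklore, and the dynamic program is the
standard one~\cite{bel,fal}. Our contribution is the use of prefix
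votes for this theorem, which we have not seen elsewhere.

\section{Preliminaries}

We write $[t]=\{1,\ldots,t\}$. Empty products and $0^0$ are equal to
$1$. We use the inequality of arithmetic and geometric means (AM--GM)
in this form: If $N\ge1$ nonnegative numbers have sum at most $1$, then
their product is at most $N^{-N}$.

\paragraph{Elections}
An election $E=(C,V)$ has candidates $C=\{c_1,\ldots,c_m\}$ and voters
$V=(v_1,\ldots,v_n)$, where $m,n\ge1$. The \emph{vote} of a voter is
the set of candidates that the voter approves. The \emph{score} $s_j$
is the number of voters who approve $c_j$. We number the candidates so
that
\[
  s_1\ge s_2\ge\cdots\ge s_m,
\]
breaking ties arbitrarily. An \emph{interval partition}
$C_1,\ldots,C_t$ is obtained by cutting the list $c_1,\ldots,c_m$ into
$t$ nonempty pieces, numbered from left to right. The input to an
algorithm lists all the candidates and all the votes.

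\section{Independent Approval Model}

Under the IAM with vector $q=(q_1,\ldots,q_m)\in[0,1]^m$, each voter
approves each candidate $c_j$ with probability $q_j$, and these $nm$
decisions are independent. Thus the \emph{likelihood} of $E$ is
\begin{equation}\label{eq:lik}
  \prob(E\mid q)=\prod_{j=1}^m q_j^{s_j}(1-q_j)^{n-s_j}.
\end{equation}
For $t\in[m]$, we call $q$ a \emph{$t$-parameter IAM} if $C$ can be
partitioned into $t$ nonempty groups so that $q$ is constant on each
group. Different groups may share a value, so this is the same as
saying that $q$ has at most $t$ distinct entries. In particular,
allowing empty groups would give no further models. The cases $t=1$ and
$t=2$ are known as impartial culture and the resampling model.

\section{Learning Algorithms}

Fix an election $E$. For a nonempty group $B\subseteq C$, we denote its
numbers of approvals and disapprovals, and its approval frequency, by
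\[
  a(B)=\sum_{c_j\in B}s_j,\qquad b(B)=n|B|-a(B),\qquad
  p(B)=\frac{a(B)}{n|B|}.
\]
If all members of $B$ have approval probability $x$, then together they
contribute the factor $x^{a(B)}(1-x)^{b(B)}$ to~\eqref{eq:lik}. Let
$w(B)$ be the value of this factor at $x=p(B)$. As in~\cite{fal},
$\IAM(C_1,\ldots,C_t)$ is the model that gives each group $C_i$
probability $p(C_i)$. Under this model, $E$ has likelihood
$w(C_1)\cdots w(C_t)$.

\subsection{Impartial Culture}

We first recall why the best probability for a single group is its
approval frequency.

\begin{proposition}\label{pro:ic}
  For each nonempty $B\subseteq C$ and each $x\in[0,1]$, we have
  $x^{a(B)}(1-x)^{b(B)}\le w(B)$.
\end{proposition}
\begin{proof}
  Let $a=a(B)$, $b=b(B)$, and $N=a+b$. Take $a$ copies of $x/a$ and $b$
  copies of $(1-x)/b$ (a fraction with denominator $0$ is thus never
  taken). These $N$ numbers have sum at most $1$, so AM--GM gives
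  $x^a(1-x)^b\le a^ab^b/N^N=w(B)$.
\end{proof}

\subsection{Resampling and Other IAMs}

We now come to the main step, which handles all values of $t$ at once.

\begin{theorem}[{\cite[Theorem~4.8]{fal}}]\label{thm:structure}
  For each election $E$ and each $t\in[m]$, there is an interval
  partition $C_1,\ldots,C_t$ such that $\IAM(C_1,\ldots,C_t)$ maximizes
  the likelihood of $E$ among all $t$-parameter IAMs.
\end{theorem}
\begin{proof}
  By~\eqref{eq:lik}, the statement depends on $E$ only through $n$ and
  the scores. So we may assume that each $c_j$ is approved by exactly
  the first $s_j$ voters. Since the scores are nonincreasing, every
  vote is then a prefix $\{c_1,\ldots,c_k\}$, where $0\le k\le m$.

  Let $q$ be any $t$-parameter IAM. It generates such a vote with
  probability
  \begin{equation}\label{eq:prefix}
    \bigl[\,q_1\cdots q_k\,\bigr]\cdot
    \bigl[\,(1-q_{k+1})\cdots(1-q_m)\,\bigr].
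  \end{equation}
  Let $q^{\downarrow}$ be $q$ sorted in nonincreasing order. If we
  replace $q$ by $q^{\downarrow}$, then the first bracket gets the $k$
  largest of the numbers $q_j$, and the second gets the $m-k$ largest
  of the numbers $1-q_j$. Hence no vote becomes less likely, and
  neither does $E$.

  Sorting brings equal entries together, so $q^{\downarrow}$ is
  constant on each part of some interval partition $C_1,\ldots,C_t$
  (with the same group sizes as in $q$). Applying
  Proposition~\ref{pro:ic} to each part, we get
  \[
    \prob(E\mid q)\;\le\;\prob(E\mid q^{\downarrow})\;\le\;
    w(C_1)\cdots w(C_t)\;=\;\prob\bigl(E\mid\IAM(C_1,\ldots,C_t)\bigr).
  \]
  So the best of the finitely many interval partitions does at least as
  well as every $q$.
\end{proof}

For example, the proof replaces the votes $\{c_1,c_3\}$, $\{c_2,c_4\}$,
$\{c_1,c_2\}$, $\{c_1\}$ by the votes $\{c_1,c_2,c_3,c_4\}$,
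$\{c_1,c_2\}$, $\{c_1\}$, $\emptyset$. Both elections have scores
$3,2,1,1$, so they are equally likely under every IAM.

\begin{remark}
  The brackets in~\eqref{eq:prefix} are compared without dividing or
  taking logarithms. Thus the proof covers, as written, tied scores,
  tied probabilities, and probabilities equal to $0$ or $1$.
\end{remark}

The two-group result, on which the original proof is built, is now the
special case $t=2$.

\begin{corollary}[{\cite[Theorem~4.5]{fal}}]
  If $m\ge2$, then for some $k\in[m-1]$ the model
  \[
    \IAM(\{c_1,\ldots,c_k\},\{c_{k+1},\ldots,c_m\})
  \]
  maximizes the likelihood of $E$ among all $2$-parameter IAMs.
\end{corollary}

It remains to find the best cuts. We include the usual dynamic program
and check that it can be run in exact arithmetic.

\begin{theorem}[{\cite[Theorem~4.9]{fal}}]
  Given an election $E$ and $t\in[m]$, one can compute in polynomial
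  time a $t$-parameter IAM that maximizes the likelihood of $E$.
\end{theorem}
\begin{proof}
  Compute the scores and sort the candidates. For
  $1\le\ell\le j\le m$, let $F(j,\ell)$ be the largest value of
  $w(C_1)\cdots w(C_\ell)$ over all ways of cutting $c_1,\ldots,c_j$
  into $\ell$ nonempty intervals. Then
  $F(j,1)=w(\{c_1,\ldots,c_j\})$. For $\ell\ge2$, choosing the last cut
  gives
  \[
    F(j,\ell)=\max_{\ell-1\le i<j}F(i,\ell-1)\cdot
    w(\{c_{i+1},\ldots,c_j\}).
  \]
  After computing $w$ for the $O(m^2)$ intervals, we obtain $F(m,t)$
  with $O(tm^2)$ multiplications and comparisons. Tracing back the
  maximizing indices gives a partition $C_1,\ldots,C_t$ that attains
  it. By Theorem~\ref{thm:structure}, $\IAM(C_1,\ldots,C_t)$ is
  optimal.

  Each number that we compare is a product of fractions $a^ab^b/N^N$
  with $N=a+b$, where the values of $N$ sum to at most $nm$. Its
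  numerator and denominator are therefore at most $(nm)^{nm}$, and have
  polynomially many bits.
\end{proof}

\section{Summary}

An IAM cannot tell an election from the one with the same scores in
which all votes are prefixes, and a prefix vote is most likely when the
approval probabilities are sorted. These two observations explain why
optimal groups can be taken to be intervals. AM--GM then gives the
probabilities, and dynamic programming gives the cuts.

\end{document}
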